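# Spanned Patterns by Splitting Classes: A Short Proof of the Alexe–Hammer Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given positive and negative observations in $\mathbf R^n$, a pure positive *spanned pattern* is a bounding box of positive observations which contains no negative one. Alexe and Hammer proved that their consensus algorithm *SPIC* generates all these patterns in incremental polynomial time. We derive this theorem from one invariant. Boxes are classified by the observations they contain among those examined so far, and a consensus is recorded exactly when a class splits in two. The argument needs no duplicate search, no separate purity test and no recursion. With $m$ observations, $m^+$ of them positive, the resulting implementation of *SPIC* outputs $k$ patterns in time $O(m^+k(n+m))$, which implies both original time bounds. Like the original bounds, this one charges unit time for testing whether an observation lies in a box. If each coordinate comparison is charged, it becomes $O(m^+knm)$.

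## 1 Introduction

*Logical Analysis of Data* (*LAD*) classifies observations by means of *patterns*, that is, intervals of $\mathbf R^n$ in which one class of observations predominates ([4], [3]). A pattern is *pure* if the other class is absent from it, and *spanned* if it cannot be shrunk without losing an observation.

The main result of Alexe and Hammer [1, Theorem 2] is that their algorithm *SPIC* generates all $\beta$ pure positive spanned patterns in incremental polynomial time. The time $\tau(k)$ of the $k$-th output and the total time $\tau^*$ satisfy

$$\tau(k)=O\big(m^+k(n+m+n\log_2k)\big),\qquad \tau^*=O\big(\beta m^+(m+nm^+)\big).\tag{1}$$

Their proof reaches each pattern by a chain of consensuses. It then tests every candidate for purity, looks it up in a dynamically sorted list, and finally removes the logarithm by the estimate $\beta\le 2^{m^+}$.

Spanned patterns can also be treated as closed sets; see [6] for the link between *LAD* and Formal Concept Analysis, and [8] for closed intervals. Closed sets can be listed by Ganter's algorithm [5], by Kuznetsov's Close-by-One [9], by the divide-and-conquer method of Boley, Horváth, Poigné and Wrobel [2], or by backtrack search as in [10]. These methods achieve polynomial delay and polynomial space, which are claimed neither in [1] nor here. Their proofs work with a lexicographic order or a recursion tree. The algorithm closest to ours is that of Norris [11], which lists the maximal rectangles of a binary relation by inserting one row at a time.

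Our aim is a simpler proof, and we claim no new enumeration technique. The order of work below is that of Norris, the acceptance test is the canonicity test of [5] and [9], and our classes correspond to the partial solutions of backtrack search. The simplification comes from reasoning about a partition of *all* pure intervals, with the negative observations regarded as examined from the outset. The partition starts as a single class, and each split of a class is a step of *SPIC*. No pattern is missed because the classes cover all pure intervals, and none is repeated because they are disjoint. The time bound holds because classes never merge.

Section 2 fixes the notation. Section 3 contains the splitting argument, and Section 4 deduces the theorem of [1]; neither uses any result from the literature. Section 5, which is not needed for the proof, discusses implementation and the cost model.

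## 2 Definitions and Notations

A dataset $\Omega\subset\mathbf R^n$ of $m$ observations is the disjoint union of a set $\Omega^+$ of $m^+\ge1$ *positive* observations and a set $\Omega^-$ of *negative* ones. An *interval* is a product $[l_1,u_1]\times\dots\times[l_n,u_n]$ or the empty set. It is *pure* if it misses $\Omega^-$.

The smallest interval containing a bounded set $T$ is denoted by $Span(T)$. We write $P\vee v$ for $Span(P\cup\{v\})$, so that an interval contains $P\vee v$ if and only if it contains both $P$ and $v$.

A *spanned pattern* is a pure interval of the form $Span(T)$ with $\varnothing\ne T\subseteq\Omega^+$. These pure positive patterns are the ones treated in Theorem 1 of [1] and in the proof of its Theorem 2. Negative patterns are obtained by exchanging $\Omega^+$ and $\Omega^-$. If $P$ is a spanned pattern, $v\in\Omega^+$, and $P\vee v$ is pure, then $P\vee v$ is the *consensus* of $P$ and $\{v\}$.

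For $\Omega^-\subseteq S\subseteq\Omega$, we partition the pure intervals into *$S$-classes*: $I$ and $J$ are in the same class when $I\cap S=J\cap S$. A member of a class is *least* if it is contained in every member.

Forming $P\vee v$ takes time $O(n)$. In [1], checking an interval against the dataset is charged $O(m)$, which amounts to unit time for each test of whether an observation lies in an interval. We call this the *unit-test model*. In the *coordinate model*, such a test costs $O(n)$.

An algorithm runs in *incremental polynomial time* (see [7]) if the wait for the next output, or for termination, is polynomial in the input size and the number of outputs already made.

## 3 *SPLIT* – Generating All Spanned Patterns by Splitting Classes

**Algorithm *SPLIT***

1. **Set** $S:=\Omega^-$, and let the list $L$ have the single entry $\varnothing$.
2. **For each** $v\in\Omega^+$ in turn, perform the following *stage*. For each $P$ present in $L$ when the stage begins, append $P\vee v$ to $L$ if
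$$v\notin P\quad\text{and}\quad (P\vee v)\cap S=P\cap S.\tag{$*$}$$
At the end of the stage, add $v$ to $S$.

**Theorem 1.** *When SPLIT stops, $L$ consists of $\varnothing$ and all the spanned patterns, each listed once.*

**Proof.** We show that, between stages,

> every $S$-class has a least member, and $L$ lists these least members, once each.

Initially there is one class, and its least member is $\varnothing$.

Consider an $S$-class $K$ with least member $P$. Adding $v$ to $S$ divides $K$ into the members which avoid $v$ and those which contain it. Say that $K$ *splits* if both parts are nonempty.

Suppose that $K$ splits. Then $v\notin P$, since $P$ lies in a member avoiding $v$. Also $P\subseteq P\vee v\subseteq I$ for a member $I$ containing $v$, and $I\cap S=P\cap S$. Hence $(*)$ holds.

Conversely, suppose that $(*)$ holds. Then $P\vee v$ is pure, because $\Omega^-\subseteq S$, and it belongs to $K$. So $K$ splits, and its two parts have least members $P$ and $P\vee v$.

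Thus the stage appends the new least member of each class that splits, and nothing else. This proves the invariant.

At the end $S=\Omega$. The least member of the $\Omega$-class of $I$ is $Span(I\cap\Omega)$, which is either empty or a spanned pattern. Every spanned pattern $P=Span(T)$ arises in this way, since $T\subseteq P\cap\Omega\subseteq P$ gives $P=Span(P\cap\Omega)$. ■

## 4 *SPIC* – Correctness and Running Time of Input Consensus

The algorithm of Alexe and Hammer is the following.

**Algorithm *SPIC***

1. **Set** $C:=C_0=\{\{v\}:v\in\Omega^+\}$.
2. **While** some $P\in C$ and $\{v\}\in C_0$ have a consensus outside $C$, add that consensus to $C$.

This description leaves open how the next pair is found. Correctness therefore concerns every execution, while the time bounds, here as in [1], concern a specified implementation. Ours outputs $C_0$, then runs *SPLIT* and outputs $P\vee v$ whenever it is appended with $P\neq\varnothing$. The intervals appended with $P=\varnothing$ are just the members of $C_0$.

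**Theorem 2.** *Every execution of SPIC terminates with $C$ equal to the set of all spanned patterns. The implementation above is an execution of SPIC, and in the unit-test model it satisfies*

$$\tau(k)=O\big(m^+k(n+m)\big)\quad(1\le k\le\beta),\qquad \tau^*=O\big(m^+\beta(n+m)\big),$$

*and hence (1). In the coordinate model, the displayed bounds hold with $nm$ in place of $n+m$. In both models the implementation runs in incremental polynomial time.*

**Proof.** Since $Span(T)\vee v=Span(T\cup\{v\})$, *SPIC* produces only spanned patterns, so it terminates.

By Theorem 1, the implementation outputs every spanned pattern exactly once. Each output after $C_0$ is the consensus of an earlier output and a member of $C_0$, so the implementation is an execution of *SPIC*. The final collection of any other execution contains $C_0$ and is closed under such consensuses. It therefore contains all these outputs too.

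Each member of $C_0$ is output in time $O(n)$. Before the $k$-th output, $L$ holds only $\varnothing$ and earlier outputs, so it has at most $k$ entries. There are $m^+$ stages, so $(*)$ has been evaluated at most $m^+k$ times. In the whole run it is evaluated at most $m^+(\beta+1)$ times. One evaluation forms $P\vee v$ and makes at most $2m+1$ membership tests. It costs $O(n+m)$ in the unit-test model and $O(nm)$ in the coordinate model.

This gives the stated bounds, and with them incremental polynomial time. The unit-test bounds imply (1), because $\log_2k\ge0$ and $n\le nm^+$. ■

**Example.** Take the dataset of [1], with positive observations $v_1=(1,0,2)$, $v_3=(3,1,1)$, $v_4=(2,0,2)$ and negative observation $v_2=(0,2,0)$. We use the order $v_1,v_4,v_3$.

- Stage $v_1$ appends $\{v_1\}$.
- Stage $v_4$ appends $\{v_4\}$ and $Q=[1,2]\times[0,0]\times[2,2]$.
- Stage $v_3$ appends $\{v_3\}$, then $\{v_4\}\vee v_3=[2,3]\times[0,1]\times[1,2]$, and then $Q\vee v_3=[1,3]\times[0,1]\times[1,2]$.

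These are the six spanned patterns. In the last stage, $\{v_1\}\vee v_3$ fails $(*)$ because it picks up $v_4\in S$. It equals $Q\vee v_3$, so a repetition has been avoided without searching $L$.

## 5 Implementation and Cost Model of *SPIC*

**Other orders of work.** The bounds of Theorem 2 also hold for any scan that visits each pair $(P,\{v\})$ at most once, at the price of a dictionary. As observed in [1], at most $m^+k$ pairs precede the $k$-th output. A spanned pattern $P$ is determined by $P\cap\Omega$, which is a 0–1 word of length $m$. The word of a candidate shows whether it is pure, and it can be looked up and inserted in a binary trie in time $O(m)$.

**The cost of a membership test.** The unit-test convention is implicit in [1]. It cannot simply be dropped from (1), whatever deterministic algorithm is used.

**Proposition 3.** *Let $n\ge2$ and $N\ge1$. Every deterministic algorithm which generates the spanned patterns reads at least $nN$ input coordinates on some dataset with $m^+=2$, $m=N+2$ and $\beta=3$.*

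**Proof.** Let the positive observations be $(0,\dots,0)$ and $(N+1,\dots,N+1)$, and let $B$ be their span. When the algorithm reads a new coordinate of the $r$-th negative observation, answer $r$, unless it is the last unread coordinate of that observation, in which case answer $N+2$. Completing all the data by this rule makes $B$ pure, so that $\beta=3$.

Suppose that the algorithm stops without having read all of the $r$-th negative observation. Replacing that observation by $(r,\dots,r)$ agrees with every answer given, but makes $B$ impure. The algorithm then errs on one of the two datasets. ■

On these datasets, (1) gives $\tau^*=O(n+N)$, which is therefore impossible in the coordinate model.

## 6 Conclusions

A. *The proof*

(i) The pure spanned patterns are the nonempty least members of the classes of a partition. This partition is reached from a single class by successive splits.

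(ii) The one condition $(*)$ recognizes a split. It replaces both the purity test and the duplicate search of [1].

B. *The bounds*

(iii) In the unit-test model, both bounds of Alexe and Hammer follow from one count, and the term $n\log_2k$ disappears.

(iv) In the coordinate model, the same implementation outputs $k$ patterns in time $O(m^+knm)$.
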